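\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{A Cube-Root Law for Deterministic Anycast Aggregation on Every Connected Communication Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed information aggregation, $N$ systems observe overlapping sets of events and decide online when to report them, trading messages against latency. Each system overhears only its neighbors in a known communication graph. We determine how this graph governs the competitive ratio of deterministic algorithms for anycast acknowledgement, where each event needs one report and accrues latency at unit rate at each observer. Messages have unit cost and unrestricted content, and are instantaneous and collision-free. For every connected graph, on inputs with polynomially many events, the optimal ratio is $b+\Lambda^{1/3}$ up to a factor $O(\log^4 N)$. Here $b$ is the number of transmissions needed for a broadcast from the worst source, and $\Lambda=\max_k (k+1)u(k)$, where $u(k)$ is the number of systems that $k$ transmissions from the worst source must leave unreached. On the complete graph, the ratio is $N^{1/3}$ up to one logarithmic factor. The upper bounds extend to weighted events whose observers measure comparable values. If the observers of each event are mutually adjacent, a cube-root upper bound also holds for any number of required reports and any monotone communication cost. Finally, we show that the $O(\sqrt N)$ guarantee previously stated for full intercommunication fails on unrestricted inputs, where the optimal deterministic ratio is $\Theta(N)$.
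\end{abstract}

\begin{IEEEkeywords}
Distributed online algorithms, competitive analysis, anycast acknowledgement, overhearing, connected domination
\end{IEEEkeywords}

\section{Introduction}

A source that delays its reports can combine them and save messages, but the receiver learns of its observations later. For one source, this is the dynamic TCP ACK problem \cite{DGS}. Chau, Khonji and Aftab \cite{CKA} posed the problem for $N$ sources whose observations overlap, so that a report by one source can make the reports of others unnecessary. They gave three applications:
\begin{itemize}
\item \emph{Anycast ACKs}: a packet reaches an arbitrary subset of the receivers, and one of them must acknowledge it.
\item \emph{Distributed Caching}: an object is stored at several servers, and its presence must be announced.
\item \emph{In-situ Sensing}: several sensors detect the same phenomenon, and a base station must be told.
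\end{itemize}
A source does not know who else saw its events. It can learn this only from transmissions that it overhears, and every transmission is charged.

The central question of \cite{CKA} is how much a given amount of overhearing is worth to a deterministic algorithm. With no overhearing, the competitive ratio is $\Theta(N)$. For full overhearing, \cite{CKA} states a ratio of $\Theta(\sqrt N)$. For a general communication graph it states an upper bound, and has no lower bound.

We answer the question for anycast ACKs with polynomially many events, on every graph, up to polylogarithmic factors. The message model is the idealized collision-free one of Sec.~\ref{sec:model}, and latency is linear throughout.
\begin{itemize}
\item \emph{Every graph.} With unit-cost messages and one report per event, the ratio on a connected graph is $\widetilde\Theta(b+\Lambda^{1/3})$ (Theorems~\ref{thm:net} and~\ref{thm:lb}). The first term is the cost of informing everybody. The second measures how many systems remain uninformed when we pay less. On a disconnected graph, the ratio is $\Theta(N)$.
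\item \emph{General costs.} Suppose that each event has at most $f$ observers, which are mutually adjacent and measure comparable values. Then a threshold rule is $O(f^{1/3})$-competitive up to one logarithmic factor, for any number of required reports and any monotone costs (Theorem~\ref{thm:full}). Unlike the bounds of \cite{CKA}, this does not depend on the ratio of the largest to the smallest report cost.
\item \emph{Limits of overhearing.} If either the measurements or the number of events are unrestricted, deterministic algorithms have ratio $\Omega(N)$ even on the complete graph (Theorem~\ref{thm:limits}). Thus the $O(\sqrt N)$ upper bound of \cite{CKA} does not hold in the generality stated there.
\end{itemize}

{\bf Outline:} Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} defines the model and the graph parameters. Secs.~\ref{sec:full} and~\ref{sec:net} give the algorithms, and Sec.~\ref{sec:lb} gives the lower bounds. Two elementary lemmas are proved in the Appendix.

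\section{Related Work}\label{sec:related}

\subsection{Dynamic TCP Acknowledgement and Covering with Delay}

For one source, the optimal ratio is $2$ for deterministic algorithms \cite{DGS}, and randomization achieves $e/(e-1)$ \cite{KKR}. More general delay costs are treated in \cite{BPU}. If one controller saw all observations, our problem with one report per event would be an instance of online set aggregation \cite{CPSV}, and with unit costs an instance of set cover with delay \cite{ACKT}. Both have polylogarithmic centralized ratios \cite{CPSV,ACKT,AT}. Those algorithms are told which sets contain each request and how costly its delay is. Our systems are told neither.

\subsection{Distributed Information Aggregation}

Distributed aggregation along a tree is studied in \cite{KNR,BKV,PSW}. There, each request starts at one node, so redundant reports do not arise. The closest work is \cite{CKA}, from which we take the problem, the communication graph and the idea of latency thresholds. Its $\Omega(\sqrt N)$ lower bound uses weights that span an exponential range, and is compatible with our upper bounds. It also refers to a companion study of randomized algorithms, which we do not consider here.

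\subsection{Techniques}

Our harmonic sums and the pairing in Theorem~\ref{thm:full} follow the analyses of greedy set cover and multicover \cite{Chv,RV}. Backbones of doubling size are familiar from the minimum latency problem \cite{BCCPRS}. The chip counter in Sec.~\ref{sec:net} is a simple form of the controller of Afek et al.\ \cite{AAPS}, and rounds of local thresholds followed by a poll are standard in distributed monitoring \cite{CMY}. Hiding a complementary pair of sets, as in Theorem~\ref{thm:limits}(a), is a known device in lower bounds for set cover \cite{Nis}.

\section{Problem Formulation}\label{sec:model}

\subsection{Main Components}

\begin{itemize}
\item {\bf Systems}: A set $\cN$ of $N\ge2$ systems forms the vertex set of an undirected graph $\cG$. All systems know $\cG$ and have a common clock.
\item {\bf Events}: There are finitely many events. Event $j$ appears at time $t^j>0$, and these times are distinct and identify the events. It has a set $O_j$ of at least $K$ observers. Observer $i$ measures $w_i^j>0$, and $w_i^j=0$ for $i\notin O_j$. Systems are not told $O_j$.
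\item {\bf Reports}: A system can report any set of events that it has observed. Let $\gamma^j$ be the first time by which $K$ distinct observers have reported $j$.
\end{itemize}

\subsection{Problem Definition}

A report of a nonempty set $S$ by system $i$ costs $\cC_i(S)>0$. The function $\cC_i$ is monotone under inclusion, and $i$ can evaluate it on its own events. The problem $K$-DIA with linear latency is to minimize
\[
\text{(cost of all messages)}+\sum_j\sum_{i\in O_j}w_i^j(\gamma^j-t^j).
\]
The trade-off parameter $\rho$ of \cite{CKA} is absorbed in the unit of time. In $1$-sDIA, we have $K=1$ and every message costs $1$, whether or not it reports anything.

An input is \emph{$\kappa$-consistent} if the observers of each event $j$ know a common \emph{nominal weight} $w^j$ with
\[
w^j\le w_i^j\le\kappa w^j\qquad(i\in O_j).
\]
The algorithms know $\kappa$. Write $w(S)=\sum_{j\in S}w^j$. In the analysis we choose the unit of time so that $\min_j w^j=1$. Our algorithms are invariant under this rescaling.

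\begin{example}
\emph{Anycast} inputs are the inputs of $1$-sDIA with $w_i^j\in\{0,1\}$, so $w^j=\kappa=1$. In caching, $w^j$ is the size of the object and $\kappa=1$. For sensors whose nonzero readings lie in $[\underline w,\overline w]$, take $w^j=\underline w$ and $\kappa=\overline w/\underline w$.
\end{example}

\subsection{Distributed Online Algorithms and Intercommunication}

A message has arbitrary content and instantly reaches the base station and the neighbors of its sender. It counts as a report only for events that its sender observed.

We formalize the priority-based collision-free access of \cite{CKA} as follows. The \emph{view} of a system is the list of messages that it has sent or heard, with their senders and times. From its own input and its view, a system computes a \emph{bid} and a message. The bid consists of a transmission time, possibly infinite, and a real priority. The system with the least finite bid transmits, with bids ordered by time, then priority, then identity. Its view and those of its neighbors are updated, and the process repeats. Several messages may thus follow one another at one instant. Observations at an instant precede its messages.

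The algorithm is \emph{online}: if two local inputs agree up to time $t$, and one of them gives a bid with time at most $t$, then with the same view the other gives the same bid and message. The model allows control messages, relaying, unbounded memory, and inference from silence.

\subsection{Competitive Analysis and Competitive Ratio}

Let $\Opt$ be the cost of a centralized optimal offline solution. An algorithm is $c$-competitive on a class of inputs if it pays at most $c\cdot\Opt$ on each of them.

We describe an offline solution by its \emph{batches} $(S,i,\tau)$, meaning that $i$ reports $S$ at time $\tau$. By monotonicity, we may assume that each event is in exactly $K$ batches, sent by distinct systems. Fix such an optimal solution, with communication cost $C^*$ and latency penalty $L^*$. Let $W$ be the largest value of $w(S)$ among its batches, and put
\[
H\triangleq1+\ln(\kappa NW).
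\]
For anycast inputs, $W$ is at most the number of events. It is also at most the largest number of events in a time interval of length $1$, because an optimal solution delays no event by more than $1$. So $H$ need not grow with the time horizon. The algorithms do not know $W$.

For $T\subseteq\cN$, let $\Gamma[T]$ consist of $T$ and its neighbors. Suppose $\cG$ is connected. Put $u_v(0)=N$, and for $k\ge1$ put
\[
u_v(k)\triangleq\min\{|\cN\setminus\Gamma[T]| : v\in T,\ T\text{ connected},\ |T|\le k\}.
\]
With $u(k)\triangleq\max_v u_v(k)$, define
\begin{gather*}
b\triangleq\min\{k:u(k)=0\},\qquad \Lambda\triangleq\max_{k\ge0}\,(k+1)u(k),\\
\Psi\triangleq b+\Lambda^{1/3}.
\end{gather*}
Note that $b\le N$ and $N\le\Lambda\le bN$. Table~\ref{tab} summarizes the results for $1$-sDIA.

\begin{table}[htb]\centering
\begin{tabular}{l|c|c}
\hline\hline
Graph and inputs & Upper bound & Lower bound\\ \hline
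Complete, anycast & $3HN^{1/3}$ & $\Omega(N^{1/3})$\\
Connected, anycast & $O(\Psi H\log^3(2b))$ & $\Omega(\Psi)$\\
Disconnected, anycast & $N+1$ \cite{CKA} & $N/4$\\
Complete, any measurements & $N+1$ \cite{CKA} & $N/4$\\
\hline\hline
\end{tabular}
\caption{Deterministic competitive ratios. All four lower bounds use polynomially many events. On such anycast inputs, $H=O(\log N)$.}\label{tab}
\end{table}

Both upper bounds use the next two lemmas. In them, $S$ is a set of events with weights $\omega_j\ge1$ of total $\omega(S)\le NW$.

\begin{lemma}\label{lem:harm}
(a) For any ordering of $S$, let $S_j$ consist of $j$ and its predecessors. Then $\sum_{j\in S}\omega_j/\omega(S_j)\le H$.

(b) Let $s_j\ge0$ for $j\in S$. If $s\cdot\omega(\{j:s_j>s\})\le\theta$ for all $s>0$, then $\sum_{j\in S}\omega_js_j\le H\theta$.
\end{lemma}

\begin{lemma}\label{lem:split}
For every integer $q\ge1$, a batch $(S,i,\tau)$ can be split into at most $q$ batches of system $i$ so that the new reporting times $\tau_j\ge t^j$ satisfy
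\[
\sum_{j\in S}\omega_j(\tau_j-t^j)\le\frac Hq\sum_{j\in S}\omega_j(\tau-t^j).
\]
\end{lemma}

\section{Full Intercommunication}\label{sec:full}

We begin with the case in which the observers of each event are mutually adjacent. This holds on the complete graph, and it can also hold in large sparse networks. The analysis shows where the cube root comes from.

An event is \emph{open at $i$} if $i$ has observed it, has not reported it, and has heard fewer than $K$ reports of it. Algorithm~\ref{alg:full} sends only reports, and each event is reported exactly $K$ times.

\begin{algorithm}
\caption{$\mathcal A_{\rm set}[\theta]$ at system $i$ and time $t$}\label{alg:full}
\begin{algorithmic}[1]
\If{a nonempty set $S$ of events open at $i$ satisfies $\sum_{j\in S}w^j(t-t^j)\ge\theta\,\cC_i(S)$}
\State bid to report $S$ now
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:full}
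Consider $K$-DIA with linear latency and monotone costs. On $\kappa$-consistent inputs in which every $O_j$ is a clique of size at most $f$, algorithm $\mathcal A_{\rm set}[(\kappa f)^{-2/3}]$ is $3H(\kappa f)^{1/3}$-competitive.
\end{theorem}

\begin{IEEEproof}
Let $c_i^j$ be the time at which $j$ ceases to be open at $i$. Ages grow continuously, so every set $S'$ open at $i$ always has total weighted age at most $\theta\,\cC_i(S')$.

Take a batch $(S,i,\tau)$ of any offline solution. Its events with $c_i^j>\tau+s$ are open at time $\tau+s$ and have age at least $s$. Monotonicity and Lemma~\ref{lem:harm}(b) give
\begin{equation}\label{eq:tardy}
\sum_{j\in S}w^j(c_i^j-\tau)^+\le H\theta\,\cC_i(S).
\end{equation}

For each event $j$, pair its $K$ online reporters with its $K$ offline reporters, pairing common ones with themselves. If an online report of $j$ at time $t$ is paired with $i$, then $t\le c_i^j$. Indeed, either $i$ sent that report, or $i$ never reports $j$ online and $c_i^j=\gamma^j$.

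First, consider communication. Each online report costs at most $1/\theta$ times its weighted age. By the pairing and \eqref{eq:tardy}, the total is at most
\begin{equation}\label{eq:comm}
\sum_{(S,i,\tau)}\Big(H\cC_i(S)+\frac1\theta\sum_{j\in S}w^j(\tau-t^j)\Big).
\end{equation}
For the optimal solution, $\sum_{(S,i,\tau)}\sum_{j\in S}w^j(\tau-t^j)\le L^*$, since each event has at least $K$ observers. Split its batches by Lemma~\ref{lem:split}, with $\omega_j=w^j$ and $q=\lceil\theta^{-1/2}\rceil$. Applied to the split solution, \eqref{eq:comm} is at most
\[
HqC^*+\frac{HL^*}{q\theta}\le H\theta^{-1/2}(2C^*+L^*).
\]

Second, consider latency, using the unsplit optimal solution. The last online report of $j$ is paired with a batch $(S,i,\tau)$ for which $c_i^j=\gamma^j$. So $j$ is completed at most $(c_i^j-\tau)^+$ later than it is offline. Its total latency rate is at most $\kappa fw^j$. By \eqref{eq:tardy}, the latency penalty is at most $L^*+\kappa fH\theta C^*$.

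For $\theta=(\kappa f)^{-2/3}$, both $\theta^{-1/2}$ and $\kappa f\theta$ equal $(\kappa f)^{1/3}$. Adding the two bounds proves the theorem.
\end{IEEEproof}

\section{Partial Intercommunication}\label{sec:net}

We now allow any connected graph and arbitrary observer sets. Two observers of an event may be far apart, and the systems between them may have observed nothing.

\begin{theorem}\label{thm:net}
For every connected graph $\cG$ and every $\kappa\ge1$, there is a deterministic distributed online algorithm for $1$-sDIA whose competitive ratio on $\kappa$-consistent inputs is
\[
O\Big(\big(b+(\kappa\Lambda)^{1/3}\big)\,H\log^3(2b)\Big).
\]
\end{theorem}

Flooding every report would multiply the communication cost of Sec.~\ref{sec:full} by $b$. To make $b$ an additive term, we separate two tasks. A \emph{global monitor} brings events to a root quickly on average. Several \emph{local monitors} control latency, and use the root's knowledge to suppress redundant reports. Systems that can be reached cheaply are given small thresholds, and the others are given larger ones.

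\subsection{Backbones and Thresholds}

Let $D$ be the diameter of $\cG$. A connected set of size $k$ containing $v$ dominates only systems within distance $k$ of $v$. Hence $D\le b$. The balls of radius $k=\lfloor(D-1)/2\rfloor$ around two systems at distance $D$ are disjoint, so $u(k)\ge N/2$. Hence $DN\le4\Lambda$.

Fix any root $o$. Let $g_a=2^aD$ for $a=0,\dots,A$, where $A$ is the least index with $g_A\ge b$. Choose a connected set $T_a\ni o$ of size at most $g_a$ that leaves at most $u(g_a)$ systems undominated. In particular, $\Gamma[T_A]=\cN$. Let $a(i)$ be the least $a$ with $i\in\Gamma[T_a]$. Then
\begin{equation}\label{eq:sumg}
\sum_i g_{a(i)}\le DN+\sum_{a=1}^A2g_{a-1}u(g_{a-1})\le(4+2A)\Lambda.
\end{equation}
Put $\lambda=\log_2(2b)$, so that $A\le\lambda$, and set
\[
R=2b+(\kappa\Lambda)^{1/3},\qquad \eta=\frac DR,\qquad \theta_a=\frac{g_a}{R^2}.
\]
We have $g_a\le R\le3\kappa N$. The thresholds $\eta$ and $\theta_a$ all lie in $[R^{-2},1]$.

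\subsection{The Algorithm}

A \emph{monitor} has a backbone $T\ni o$ and a threshold $\theta$. Its participants are the systems in $\Gamma[T]$. An event is \emph{live} at a participant from its observation until that participant drops it, as specified below. A \emph{declaration} is a message that lists and reports all events live at its sender, with their nominal weights.

Let $r_i$ be the time of the latest declaration by $i$ in this monitor, initially $0$. The \emph{load} of $i$ is
\[
z_i(t)\triangleq\sum_{j\text{ live at }i}w^j\big(t-\max\{t^j,r_i\}\big).
\]
When its load reaches $\theta$, a participant makes an \emph{urgent declaration}. Thus $z_i\le\theta$ always.

The root keeps a growing set $X$ of \emph{retired} events and occasionally starts a \emph{sweep} (Algorithm~\ref{alg:sweep}). The token in a sweep carries the root's state. It follows a closed walk from $o$ through $T$ with $2(|T|-1)$ steps.

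\begin{algorithm}
\caption{Sweep of a monitor with threshold $\theta$}\label{alg:sweep}
\begin{algorithmic}[1]
\State update $X$ by the monitor's retirement rule
\For{each successive holder $v$ of the token}
\State $v$ broadcasts $X$; members of $\Gamma[\{v\}]$ drop $X$
\While{some $i\in\Gamma[\{v\}]$ has $z_i\ge\theta/4$}
\State one such $i$ makes a declaration, called a \emph{reply}
\State $v$ updates $X$ by the retirement rule
\State $v$ broadcasts $X$; members of $\Gamma[\{v\}]$ drop $X$
\EndWhile
\EndFor
\State repeat the walk, broadcasting the final $X$ for all to drop
\end{algorithmic}
\end{algorithm}

A sweep costs $O(|T|)$ messages plus two per reply. Afterwards, every load is below $\theta/4$ and no retired event is live.

The algorithm runs the following $A+2$ monitors. Each has its own live events, loads and set $X$.

{\bf Global monitor.} The backbone is $T_A$ and the threshold is $\eta$. Each urgent declaration is forwarded to $o$ along a shortest path. The root starts a sweep after every $\lceil1/\eta\rceil$ of them. Let $\delta_j$ be the age of $j$ at its first declaration in this monitor, and let $m_j$ be the number of distinct systems that have declared it here so far. The root knows both. In a sweep at time $t$, a declared event is retired as soon as
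\begin{equation}\label{eq:retire}
m_j\,(t-t^j)\ge\delta_j/\eta .
\end{equation}
Participants drop only retired events.

Declared events therefore remain live for a while. A system that sees a long stream declares more and more often, because its earlier events still add to its load. Rule \eqref{eq:retire} ends this effect sooner when many systems declare the same event.

{\bf Local monitor $a$, for $0\le a\le A$.} The backbone is $T_a$ and the threshold is $\theta_a$. A participant also drops each event once it has declared it. The set $X$ consists of the events declared so far in the global monitor, together with those listed in replies of this local monitor.

Urgent declarations of a local monitor are not forwarded, but only counted. Choose $\ell$ with $2g_a\le2^\ell<4g_a$. Number the positions of the closed walk $0,\dots,2^\ell-1$, padding with copies of $o$. Assign each participant to a position occupied by itself or a neighbor. An urgent declaration places a chip of level $0$ at that position. Two chips of level $k<\ell$ at one position merge into a chip of level $k+1$. This chip moves back along the walk to the nearest multiple of $2^{k+1}$, using at most $2^k$ messages. When a chip of level $\ell$ reaches position $0$, the root starts a sweep, which also erases all chips.

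A chip of level $k$ represents $2^k$ declarations. At rest there are at most $2^{\ell-k}$ chips of level $k<\ell$. So each sweep is triggered by between $2^\ell$ and $\ell2^\ell+1$ urgent declarations. Moving chips costs at most $\ell/2$ messages per declaration in total.

{\bf Priorities.} Forwarding, chip moves and broadcasts of $X$ go first. Next come replies, then passing the token, and last urgent declarations. Thus the holder passes the token exactly when nobody replies. All messages caused by one urgent declaration are sent before the next urgent declaration in any monitor.

\subsection{Analysis}

Since $w^j\ge1$, we have $\delta_j\le\eta$. By \eqref{eq:retire}, any global sweep retires all events of age at least $1$. In a local monitor, a live event contributes its full weighted age to the load. Hence, in every monitor,
\begin{equation}\label{eq:age}
\text{an event live just after a sweep has age less than }1.
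\end{equation}
Each declaration removes load at least $\theta/4$, so only finitely many occur in bounded time. Global sweeps continue as long as an event is live there. Every event is therefore eventually retired in the global monitor, and the execution is finite.

For a solution $\cB$ that reports each $j$ at time $\tau_j$, let
\[
L(\cB)\triangleq\sum_j|O_j|\,w^j(\tau_j-t^j).
\]
For the optimal solution this is at most $L^*$. The first lemma shows that the root learns of events quickly.

\begin{lemma}\label{lem:delay}
Let $\Delta\triangleq\eta^{-1}\sum_jw^j\delta_j$. Then $\Delta\le L^*+2HC^*$.
\end{lemma}

\begin{IEEEproof}
We work in the global monitor, and $\tau_j$ refers to the optimal solution. If $j$ is retired by time $\tau_j$, then \eqref{eq:retire} gives $w^j\delta_j/\eta\le|O_j|w^j(\tau_j-t^j)$. These events contribute at most $L^*$.

Fix an optimal batch $(S,i,\tau)$, and let $S'$ be its events that are retired after time $\tau$. For $j\in S'$, split $\delta_j=\delta_j'+\delta_j''$ into the waiting before $\tau$ and the waiting after $\tau$.

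Order $S'$ by appearance time. At any time $t\in(t^j,t^j+\delta_j')$, event $j$ is undeclared, so $r_i<t^j$. All of $S'_j$ is live at $i$, and hence
\[
w(S'_j)(t-t^j)\le z_i(t)\le\eta .
\]
Thus $\delta_j'\le\eta/w(S'_j)$, and Lemma~\ref{lem:harm}(a) gives $\sum_{j\in S'}w^j\delta_j'\le H\eta$.

An event with $\delta_j''>s$ is still undeclared at time $\tau+s$, and contributes at least $w^js$ to $z_i$. Lemma~\ref{lem:harm}(b) gives $\sum_{j\in S'}w^j\delta_j''\le H\eta$. Summing over the $C^*$ batches completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:replies}
Each monitor has at most $8R\Delta$ replies.
\end{lemma}

\begin{IEEEproof}
In the global monitor, consider the last reply that lists $j$, if there is one. Let $t$ be its time and $m$ the value of $m_j$ just before it. At most $m+1$ systems have listed $j$ by then. For each of them, $j$ contributes at most $w^j(t-t^j)$ in total to the loads removed by its replies. If $m=0$, then $t-t^j=\delta_j$. If $m\ge1$, then \eqref{eq:retire} has just failed, so $m(t-t^j)<\delta_j/\eta$. In both cases, $j$ contributes at most $2w^j\delta_j/\eta$ overall. Each reply removes load at least $\eta/4$, so there are at most $8\Delta/\eta\le8R\Delta$ replies.

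In local monitor $a$, an event is listed in at most one reply. That reply precedes its first global declaration, so the event contributes at most $w^j\delta_j$. The number of replies is at most $4\eta\Delta/\theta_a=4RD\Delta/g_a\le4R\Delta$.
\end{IEEEproof}

The number of sweeps needs a different argument, because many systems may make urgent declarations of the same events. The idea is that this can dominate an interval between sweeps only if the time since some offline report at least doubles, or is very small.

\begin{lemma}\label{lem:sweeps}
Suppose that a monitor with threshold $\theta$ has at least $p$ urgent declarations before each sweep and since the previous one. Let $\cB$ be any solution with $n$ batches, each of nominal weight at most $W$. The number of sweeps is at most
\[
O(Hn)+\frac{2\big(L(\cB)+Y\big)}{p\theta},
\]
where $Y=2\Delta$ for the global monitor and $Y=0$ for a local one.
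\end{lemma}

\begin{IEEEproof}
Put $\epsilon=\theta/(NW)$. For each batch time $\tau$ of $\cB$, place \emph{checkpoints} at
\[
\tau+2^k\epsilon,\qquad k=0,\dots,\lceil\log_2(1/\epsilon)\rceil .
\]
There are $O(Hn)$ checkpoints, since $\theta\ge(3\kappa N)^{-2}$. An \emph{epoch} is an interval $(t,t']$ between consecutive sweeps, with $t=0$ for the first. Epochs are disjoint, so only $O(Hn)$ contain a checkpoint. Consider an epoch that contains none.

Say that a pair $(i,j)$ \emph{accrues} at rate $w^j$ while $j$ is live at $i$. Loads increase only through accrual. Call a pair \emph{early} in this epoch if $\tau_j+\epsilon>t'$. Over all such epochs, early pairs accrue at most
\begin{equation}\label{eq:early}
\sum_j|O_j|w^j(\tau_j+\epsilon-t^j)\le L(\cB)+n\theta .
\end{equation}

Any other pair that accrues in the epoch has $\tau_j+\epsilon\le t$. It was therefore live just after the sweep at $t$. By \eqref{eq:age}, we have $\epsilon\le t-\tau_j<1$. So there is a checkpoint in $(t,\,t+(t-\tau_j)]$. This checkpoint lies after $t'$, and thus
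\begin{equation}\label{eq:double}
t'-t\le t-t^j .
\end{equation}
Call such a pair \emph{old} if $i$ had declared $j$ by the end of the sweep at $t$, and \emph{silent} otherwise.

A silent pair contributes $w^j(t-t^j)$ to the load left by that sweep. By \eqref{eq:double}, the silent pairs of any one system accrue less than $\theta/4$ in the epoch.

Old pairs occur only in the global monitor. For an event $j$, take the last checkpoint-free epoch $(t,t']$ in which it has an old pair. Let $m$ be the value of $m_j$ after the sweep at $t$. All old pairs of $j$, in this and earlier epochs, belong to these $m$ systems. By \eqref{eq:double}, and because that sweep did not retire $j$, they accrue at most
\[
mw^j(t'-t^j)\le2mw^j(t-t^j)<2w^j\delta_j/\eta .
\]
So old pairs accrue at most $Y$ in total.

Now suppose that system $i$ makes $n_i\ge1$ urgent declarations in a checkpoint-free epoch. They remove load $n_i\theta$. Less than $\theta/4$ was present at the start, and less than $\theta/4$ comes from silent pairs. Its early and old pairs therefore accrue at least $n_i\theta/2$. Summing over systems, the epoch uses at least $p\theta/2$ of early and old accrual. By \eqref{eq:early}, there are at most $2(L(\cB)+n\theta+Y)/(p\theta)$ such epochs, which proves the lemma.
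\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:net}]
On the empty input nothing is sent. Otherwise $\Opt\ge1$, and Lemma~\ref{lem:delay} gives $\Delta=O(H)\Opt$. By Lemma~\ref{lem:replies}, the replies and the broadcasts that follow them cost $O(RH\lambda)\Opt$ over all monitors. We now count the other messages.

For the global monitor, apply Lemma~\ref{lem:sweeps} to the optimal solution. Since $p\eta\ge1$, there are $O(H)\Opt$ sweeps. Each epoch, and the period after the last sweep, costs at most
\[
\lceil R/D\rceil(D+1)+O(g_A)=O(R).
\]
The total is $O(RH)\Opt$.

For local monitor $a$, split the optimal batches by Lemma~\ref{lem:split}, with $\omega_j=|O_j|w^j$ and $q=\lceil R/g_a\rceil$. The resulting solution $\cB$ has
\[
n\le\frac{2R}{g_a}C^*,\qquad L(\cB)\le\frac{Hg_a}{R}L^* .
\]
Here $p\theta_a\ge g_a^2/R^2$, so Lemma~\ref{lem:sweeps} bounds the number of sweeps by $O(HR/g_a)\Opt$. Each epoch, and the period after the last sweep, costs $O(\ell^22^\ell)=O(g_a\lambda^2)$. All local monitors together cost $O(RH\lambda^3)\Opt$.

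It remains to bound latency. In local monitor $a(i)$, every unreported event observed by $i$ is live at $i$ and contributes its full weighted age to the load. For each system $i$ and each optimal batch with event set $S$ and time $\tau$, Lemma~\ref{lem:harm}(b) therefore gives
\[
\sum_{j\in S:\ i\in O_j}w^j(\gamma^j-\tau)^+\le H\theta_{a(i)} .
\]
Since $w_i^j\le\kappa w^j$, \eqref{eq:sumg} bounds the latency penalty by
\[
L^*+\kappa HC^*\,\frac{(4+2A)\Lambda}{R^2}=O(RH\lambda)\Opt,
\]
where we used $\kappa\Lambda\le R^3$.
\end{IEEEproof}

\section{Lower Bounds of Competitive Ratios}\label{sec:lb}

The lower bounds apply to all deterministic algorithms of Sec.~\ref{sec:model}. To account for inference from silence, we fix the input of a system only when it is about to transmit.

Start from any history. Give each system a finite nonempty set of \emph{options}, which are possible continuations of its input. A \emph{simulation step} takes the least bid over all systems and all their remaining options, given the current views. The bidder sends the corresponding message and is \emph{fixed}: its other options are deleted. Between steps we may delete further options, leaving at least one per system. Events that nobody observes are omitted from the input.

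\begin{lemma}\label{lem:lazy}
For every choice of one remaining option per system, the execution continues with the simulated messages. If the least remaining bid is later than time $t$, no other message is sent by time $t$.
\end{lemma}

\begin{IEEEproof}
By induction, the actual and simulated views agree before each step. The selected bid is an actual bid, and it is least in a set that contains all actual bids. The second statement follows in the same way.
\end{IEEEproof}

An algorithm that sends infinitely many messages has infinite cost, so we disregard this case.

\begin{theorem}\label{thm:lb}
On every connected graph, every deterministic algorithm has competitive ratio at least $\max\{b/6,\ \Lambda^{1/3}/81\}$ on anycast inputs with at most $2\sqrt N$ events.
\end{theorem}

\begin{IEEEproof}
{\bf Step 1: the broadcast term.} Let $P_0$ be the set of systems that transmit on the empty input. Let $P_1$ be the set that transmit when everybody observes one event at time $1$.

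Suppose that some $i$ lies outside $\Gamma[P_0\cup P_1]$. On the second input, $i$ hears nothing and never transmits, so its bid with an empty view is infinite. Now let only $i$ observe the event. The others behave as on the empty input, so $i$ again hears nothing, and the event is never reported. Hence a competitive algorithm makes $P_0\cup P_1$ a dominating set.

A dominating set of size $d$ in a connected graph can be connected by adding at most $2(d-1)$ systems, because some two of its components are always within distance $3$. Adding any prescribed source keeps it connected. So $b\le3(|P_0|+|P_1|)$. If $|P_1|\ge b/6$, use the second input. Otherwise, release one event after all of $P_0$ has transmitted. In both cases $\Opt=1$ and the algorithm pays at least $b/6$.

{\bf Step 2: one window.} Choose $v$ and $k$ with $\Lambda=(k+1)u$, where $u=u_v(k)$. Put $h=\lfloor k/2\rfloor+1$. Then
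\[
2(h-1)\le k,\qquad \Lambda\le2hu,\qquad h\le b .
\]
If $u<2h^2$, then $\Lambda<4b^3$ and Step~1 suffices. Assume $u\ge2h^2$.

Call the input in a time window \emph{light} if $v$ observes all its events and it has at most $2h$ observations in total. We claim that after any history, in a window of any length $\xi$, we can force one of two outcomes, using at most $h$ events:
\begin{itemize}
\item[(i)] The input is light, and at least $h$ messages are sent in the window.
\item[(ii)] The input is light apart from one event $e$. This event appears in the first half of the window, has at least $u/2$ observers, and is not reported in the window.
\end{itemize}

Take a set $E$ of $h$ candidate events in the first half of the window. System $v$ has one option, which is to observe all of $E$. Every other system may observe nothing or any single event of $E$. Simulate until $h$ messages have been sent or the window ends. Let the unfixed systems other than $v$ observe nothing, and call this light input $\sigma_1$. If $h$ messages were sent, we have outcome (i).

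Otherwise, some $e\in E$ is observed only by $v$. Delete it to get a light input $\sigma_2$. If $\sigma_2$ causes at least $h$ messages in the window, we again have outcome (i).

In the remaining case, let $P$ be the set of systems that transmit in the window under $\sigma_1$ or under $\sigma_2$. Then $|P|\le2(h-1)\le k$. Let $T$ be the component of $\cG[P]$ containing $v$, or the empty set if $v\notin P$. Define
\[
Q=\cN\setminus(\Gamma[T]\cup\{v\}),\qquad Z=Q\setminus P .
\]
By the choice of $u$, we have $|Q|\ge u-1$. Hence $|Z|\ge u-2h+1\ge u/2$. Moreover, $P\setminus Q=T$, and $T$ has no neighbor in $Q$.

Obtain $\sigma_1'$ from $\sigma_1$, and $\sigma_2'$ from $\sigma_2$, by letting all of $Z$ observe $e$. The members of $Z$ are unfixed. By Lemma~\ref{lem:lazy}, $\sigma_1'$ causes the same messages in the window as $\sigma_1$. In particular, $Z$ is silent there, and members of $Q$ hear only from $Q$.

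Suppose that a member of $Z$ transmits in the window under $\sigma_2'$, and consider the first such message. Until then, the execution agrees with that of $\sigma_2$, since $Z$ is silent in both and the other inputs are equal. So until then, members of $Q$ hear only from $Q$.

The members of $Q$ have the same inputs under $\sigma_1'$ and $\sigma_2'$, and the same views at the start of the window. In both executions, the next message from $Q$ is the one with the least current bid in $Q$. By induction, the messages from $Q$ under $\sigma_2'$, up to and including the one considered, are also sent under $\sigma_1'$. This contradicts the silence of $Z$ under $\sigma_1'$.

Thus $Z$ is silent in the window under $\sigma_2'$. On that input only $Z$ observes $e$, so we have outcome (ii).

{\bf Step 3: repetition.} Put
\[
q=\big\lceil(u/h^2)^{1/3}\big\rceil\le2(u/h^2)^{1/3},\qquad \xi=\frac1{hq^2}.
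\]
Apply Step~2 to $q$ consecutive windows, stopping after the first outcome (ii). The algorithm pays at least
\[
\min\Big\{hq,\ \frac{u\xi}4\Big\}\ge\frac{(uh)^{1/3}}{16}.
\]
Offline, $v$ reports once at the end. If outcome (ii) occurs, an observer of $e$ reports it on appearance. At most $2hq$ observations wait, each for at most $q\xi$. So $\Opt\le2+2hq^2\xi=4$.

The ratio is at least $(uh)^{1/3}/64\ge\Lambda^{1/3}/81$. The number of events is at most $hq\le2(uh)^{1/3}\le2\sqrt N$.
\end{IEEEproof}

{\bf Remark:} Theorems~\ref{thm:net} and~\ref{thm:lb} place the optimal ratio for anycast inputs with polynomially many events between $\Omega(\Psi)$ and $O(\Psi\log^4N)$. Here are some values of $\Psi$.
\begin{itemize}
\item For the complete graph and the star, $\Psi=\Theta(N^{1/3})$.
\item For a connected $d$-regular graph, $\Psi=\widetilde\Theta(N/d+N^{2/3}d^{-1/3})$. Indeed, $k$ systems dominate at most $k(d+1)$, and there is a dominating set of size $O((N/d)\log(d+1))$.
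\item For a clique with one attached path of $r\le N/2$ systems, $\Psi=\Theta(r+(rN)^{1/3})$.
\item For a clique with $r\le N/4$ paths of two systems attached at distinct vertices, $\Psi=\Theta(r+N^{1/3})$.
\end{itemize}
The last two graphs both have independence and connected domination numbers $\Theta(r)$. These are the parameters used in \cite{CKA}. Yet for $r\approx N^{1/3}$, the optimal ratios are $\widetilde\Theta(N^{4/9})$ and $\widetilde\Theta(N^{1/3})$.

{\bf Remark:} If $\cG$ is disconnected, take $v$ in a smallest component. Give each of the at least $N/2$ systems outside that component its own event, with all events appearing almost simultaneously. Each of these systems must transmit. They behave identically if $v$ also observes all the events, and then $\Opt\le2$. So the ratio is at least $N/4$. Theorem~1 of \cite{CKA} achieves $N+1$ for $1$-sDIA without any overhearing.

We finish by showing that our upper bounds must depend on both $W$ and $\kappa$.

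\begin{theorem}\label{thm:limits}
Consider deterministic algorithms for $1$-sDIA on the complete graph.

(a) On anycast inputs with at most $M\ge2$ events, the competitive ratio is at least $\frac13\min\{N-1,\lfloor\log_2M\rfloor\}$.

(b) On inputs with at most $N^4$ events and measurements in $\{0,1,2N^6\}$, the competitive ratio is at least $N/4$.
\end{theorem}

\begin{IEEEproof}
(a) Let $n=\min\{N-1,\lfloor\log_2M\rfloor\}$. Label $2^n$ events by $\{0,1\}^n$, and let them appear within a period of length $1/(N2^n)$. Each system has the option of observing any half-cube $\{x:x_c=\beta\}$. When a system is fixed, delete the options that use its coordinate from all unfixed systems. Stop when $n-1$ systems are fixed or no finite bid remains.

At least two unfixed systems and one unused coordinate remain. Give these systems the two halves of that coordinate, and complete the input with any remaining options. Then $\Opt\le3$. The fixed half-cubes use distinct coordinates, so they miss some event. Either that event is never reported, or at least $n$ systems transmit.

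(b) Use $N$ consecutive windows of length $\xi=N^{-5}$. Each has $N^3$ events, divided into blocks $E_i$ of size $N^2$, one per system. They appear in a sufficiently short initial part of the window.

In an option of system $i$, it observes all of $E_i$ and at most $N$ other events. One event of $E_i$ is its \emph{heavy} event, which it measures as $2N^6$. Its other measurements are $1$. When a system is fixed, delete every option of an unfixed system that misses the fixed system's heavy event. Also delete every such option whose own heavy event the fixed system observes. Options always remain, because the other systems observe at most $N(N-1)<N^2$ events of $E_i$.

Simulate to the end of the window. If all systems are fixed, then $N$ messages were sent, and the last system to be fixed observes all heavy events. Otherwise, choose permitted heavy events for the unfixed systems, and let each of them observe all heavy events. The heavy event of an unfixed system is not reported in the window, which costs at least $2N^6\xi/2=N$. Over all windows, the algorithm pays at least $N^2$.

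Offline, one message per window reports all heavy events just after they appear. The heavy measurements then contribute at most $1$ to the latency in total. At the end, every system reports once. There are at most $2N^4$ unit measurements, each waiting at most $N\xi=N^{-4}$. Hence $\Opt\le2N+3\le4N$.
\end{IEEEproof}

{\bf Remark:} Theorem~3 of \cite{CKA} states the ratio $\sqrt N+1$ for $1$-sDIA on the complete graph, and its Theorems~4 and~5 include this as a special case. Both parts of Theorem~\ref{thm:limits} contradict that statement for large $N$. The proof in \cite{CKA} assumes that one online report clears all events of an offline batch that are still outstanding when the batch is sent. This is true if every system observes every event. In general, the online reporter may have observed only one of them.

\section{Conclusion}

For anycast acknowledgement with polynomially many events, the deterministic competitive ratio on a connected graph is $b+\Lambda^{1/3}$ up to polylogarithmic factors. The graph matters both through the cost of a complete broadcast and through the number of systems that a partial broadcast must miss.

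Several questions remain. We have not determined the exact logarithmic factors or the optimal dependence on $\kappa$. Theorem~\ref{thm:net} treats only $K=1$ and unit costs, and it relies on instantaneous messages of unrestricted size. We have also made no attempt to bound the computation needed to choose the backbones, or to find the set $S$ in Algorithm~\ref{alg:full} for general costs.

\begin{thebibliography}{99}
\bibitem{CKA} C.-K. Chau, M. Khonji, and M. Aftab, ``Online algorithms for information aggregation from distributed and correlated sources,'' arXiv:1601.03147, 2016. Theorem numbers refer to this version.
\bibitem{DGS} D. R. Dooly, S. A. Goldman, and S. D. Scott, ``On-line analysis of the TCP acknowledgment delay problem,'' \emph{J. ACM}, vol.~48, no.~2, 2001.
\bibitem{KKR} A. R. Karlin, C. Kenyon, and D. Randall, ``Dynamic TCP acknowledgement and other stories about $e/(e-1)$,'' in \emph{Proc. STOC}, 2001.
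\bibitem{BPU} S. Bhore, M. Paw{\l}owski, and S. W. Umboh, ``Online TCP acknowledgment under general delays,'' arXiv:2604.13428, 2026.
\bibitem{CPSV} R. A. Carrasco, K. Pruhs, C. Stein, and J. Verschae, ``The online set aggregation problem,'' in \emph{Proc. LATIN}, 2018.
\bibitem{ACKT} Y. Azar, A. Chiplunkar, S. Kutten, and N. Touitou, ``Set cover with delay -- clairvoyance is not required,'' in \emph{Proc. ESA}, 2020.
\bibitem{AT} Y. Azar and N. Touitou, ``Beyond tree embeddings -- a deterministic framework for network design with deadlines or delay,'' in \emph{Proc. FOCS}, 2020.
\bibitem{KNR} S. Khanna, J. Naor, and D. Raz, ``Control message aggregation in group communication protocols,'' in \emph{Proc. ICALP}, 2002.
\bibitem{BKV} C. F. Brito, E. Koutsoupias, and S. Vaya, ``Competitive analysis of organization networks or multicast acknowledgment: How much to wait?'' \emph{Algorithmica}, vol.~64, no.~4, 2012.
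\bibitem{PSW} Y. A. Pignolet, S. Schmid, and R. Wattenhofer, ``Tight bounds for delay-sensitive aggregation,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol.~12, no.~1, 2010.
\bibitem{Chv} V. Chv\'atal, ``A greedy heuristic for the set-covering problem,'' \emph{Math. Oper. Res.}, vol.~4, no.~3, 1979.
\bibitem{RV} S. Rajagopalan and V. V. Vazirani, ``Primal-dual RNC approximation algorithms for set cover and covering integer programs,'' \emph{SIAM J. Comput.}, vol.~28, no.~2, 1998.
\bibitem{BCCPRS} A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, and M. Sudan, ``The minimum latency problem,'' in \emph{Proc. STOC}, 1994.
\bibitem{AAPS} Y. Afek, B. Awerbuch, S. Plotkin, and M. Saks, ``Local management of a global resource in a communication network,'' \emph{J. ACM}, vol.~43, no.~1, 1996.
\bibitem{CMY} G. Cormode, S. Muthukrishnan, and K. Yi, ``Algorithms for distributed functional monitoring,'' \emph{ACM Trans. Algorithms}, vol.~7, no.~2, 2011.
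\bibitem{Nis} N. Nisan, ``The communication complexity of approximate set packing and covering,'' in \emph{Proc. ICALP}, 2002.
\end{thebibliography}

\appendix[Proofs]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:harm}]
(a) The first term is $1$. Each later term is at most $\ln\omega(S_j)-\ln(\omega(S_j)-\omega_j)$. The first weight is at least $1$, so the sum is at most $1+\ln\omega(S)\le H$.

(b) Order $S$ by decreasing $s_j$. For $0<s<s_j$, the hypothesis gives $s\,\omega(S_j)\le\theta$. Hence $s_j\le\theta/\omega(S_j)$, and (a) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:split}]
Let $F(t)=\sum_{j\in S}\omega_j(t-t^j)^+$. If $F(\tau)=0$, keep the batch. Otherwise, let $i$ report at the $q$ times at which $F$ equals $kF(\tau)/q$, for $k=1,\dots,q$. Assign each event $j$ to the first such time $\tau_j\ge t^j$.

Order $S$ by appearance time. On $[t^j,\tau_j]$, the function $F$ increases by at most $F(\tau)/q$ and has slope at least $\omega(S_j)$. Thus $\tau_j-t^j\le F(\tau)/(q\,\omega(S_j))$. Multiplying by $\omega_j$, summing, and applying Lemma~\ref{lem:harm}(a) proves the claim.
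\end{IEEEproof}

\end{document}
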